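# The Sharp Maximal Inequality behind Random Forest Weighted Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective function of random forest weighted Fréchet regression is a U-process whose order is the subsample size $s$. Under the entropy condition of Heilig and Nolan, Qiu, Yu and Zhu (2024) bounded its fluctuations by $(s^2\log s/n)^{1/2}$. They noted the gap to the Euclidean order $(s/n)^{1/2}$ and asked for better tools. We show that the correct order is $(s\log s/n)^{1/2}$. Our upper and lower bounds agree up to universal constants, including their dependence on the entropy parameters. For fixed parameters they agree whenever $s\log s(\log\log s)^2=O(n)$, while the earlier bound is void for $s\ge\sqrt n$. The logarithm also affects the estimator itself: we construct a fixed model on a compact metric space in which an honest, regular, random-split forest has exactly the resulting rate. Finally, we correct the exponent in the published bias bound and show that the corrected exponent is optimal.

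## 1. Introduction

Fréchet regression (Petersen and Müller, 2019) estimates a conditional mean in a metric space by minimizing a weighted sum of squared distances. Qiu, Yu and Zhu (2024), hereafter QYZ, take the weights from a random forest grown on subsamples of size $s$. When the objective grows with exponent $\beta_2$ around its minimizer, their Section 3.3 bounds the variance term by
$$O_p\big((s^2\log s/n)^{1/(2(\beta_2-1))}\big).\tag{1}$$
For real responses, $\beta_2=2$ and the variance term is $O_p((s/n)^{1/2})$. QYZ attribute the difference to the maximal inequality of Heilig (1997) and Heilig and Nolan (2001), and leave its improvement open. The difference matters because (1) says nothing for $s\ge\sqrt n$, while their Euclidean normal approximation around the regression function requires $s>n^{0.87}$.

Several tools exist for U-statistics of growing order. The blocking argument of Hoeffding (1963) handles classes of kernels that have small entropy as functions of all $s$ arguments. Chen and Kato (2020) give local maximal inequalities under entropy conditions of that kind. Song, Chen and Kato (2019) and Ritzwoller and Syrgkanis (2026) treat large finite classes, and Minsker and Yao (2026) study deviation inequalities for U-processes of growing order. For Fréchet regression, one can also avoid U-processes by assuming curvature bounds (Schötz, 2026) or by growing the forest on a separate sample (Zhou, 2026).

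The Heilig–Nolan condition constrains only $n$ averages of each kernel, computed on the observed sample. Its nets are random, and two kernels at distance zero may behave differently on another sample. To our knowledge, the order $(s^2\log s/n)^{1/2}$ has not been improved under this condition.

We make three contributions.

1. We prove the optimal maximal inequality under the Heilig–Nolan condition, with a matching lower bound. The upper bound starts from the interpolation argument of Ivanisvili, van Handel and Volberg (2020), which we apply to jackknife differences.
2. We replace $s^2$ by $s$ in (1), and give an example in which no further improvement is possible.
3. We show that the factor $1/(\beta_1-1)$ in the bias exponent of QYZ must be replaced by $1/\beta_1$.

Section 2 gives the setting, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendix.

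## 2. Preliminaries

### 2.1 Infinite Order U-Processes

Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal H$ be a class of symmetric measurable kernels of order $s$ with values in $[-1,1]$, separable in the supremum norm. Write $U_nh$ for the U-statistic with kernel $h$, and $Ph$ for its mean.

Put $Z_i^0=Z_i$ and let $(Z_i^1)$ be an independent copy of the sample. For $j\le s$ and $i\le n$, let $T_{j,i}h$ be the average of
$$h(Z^0_{a_1},\dots,Z^0_{a_j},Z^1_{a_{j+1}},\dots,Z^1_{a_s})$$
over all tuples of distinct indices with $a_1=i$. The Heilig–Nolan pseudometrics are
$$d_j(h,h')=\frac1n\sum_{i=1}^n|T_{j,i}h-T_{j,i}h'|.$$
With $N$ denoting the covering number, the entropy condition is
$$N(\varepsilon,d_j,\mathcal H)\le A\varepsilon^{-V}\qquad\text{for all }0<\varepsilon\le1.\tag{2}$$

This condition allows large classes. On an alphabet of $q$ letters, $T_{s,i}h$ depends on $i$ only through $Z_i$. Hence the class of all kernels satisfies (2) for $j=s$ with $A=3^q$ and $V=q$, although its dimension is of order $s^{q-1}$.

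### 2.2 The Forest Estimator

Let $Z_i=(X_i,Y_i)\in[0,1]^p\times\Omega$, where $(\Omega,d)$ is a separable metric space, and fix $x\in[0,1]^p$. Assume that $s=s_n\to\infty$ and $s/n\to0$.

A tree gives equal weights to the prediction points in its leaf containing $x$. Averaging over all subsamples of size $s$ and over the randomization of the tree gives weights $\bar\alpha_i\in[0,s/n]$ that sum to one. Define
$$\hat R_n(y)=\sum_i\bar\alpha_i\,d^2(Y_i,y),\qquad \tilde R_n(y)=E\hat R_n(y),\qquad M(u,y)=E\{d^2(Y,y)\mid X=u\}.$$
Let $\hat r$, $\tilde r$ and $m_\oplus$ minimize $\hat R_n$, $\tilde R_n$ and $M(x,\cdot)$. The variance term is $d(\hat r,\tilde r)$ and the bias term is $d(\tilde r,m_\oplus)$.

We use the tree properties of Wager and Athey (2018).

- A tree is *symmetric* if it ignores the order of the observations.
- It is *honest* if the responses of its prediction points play no part in its construction.
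- It is *random-split* if every split uses each coordinate with probability at least $\pi/p$.
- It is *$\alpha$-regular* if each child keeps at least a fraction $\alpha$ of its parent's prediction points, and each leaf has between $k$ and $2k-1$ of them, for a fixed $k$.

Let $X^*$ have law $E\sum_i\bar\alpha_i\delta_{X_i}$. For honest trees, $\bar\alpha_i$ does not depend on $Y_i$, so
$$E\sum_i\bar\alpha_i\delta_{Y_i}=E\,F_{Y\mid X}(X^*,\cdot),\qquad \tilde R_n(y)=E\,M(X^*,y).\tag{3}$$

The assumptions keep the labels of QYZ.

**(A1)** $D=\operatorname{diam}(\Omega)<\infty$.

**(A2)** The density of $X$ and the conditional densities of $X$ given $Y=y$ are bounded and continuous, and the former is bounded away from zero. For open $O$, the map $u\mapsto F_{Y\mid X}(u,O)$ is continuous.

**(A4)** The three minimizers exist, and $m_\oplus$ and $\tilde r$ are unique. For each $\varepsilon>0$, the functions $M(x,\cdot)$ and $\tilde R_n$ exceed their minima by a positive constant at distance more than $\varepsilon$ from their minimizers, uniformly for large $n$.

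**(A5)** $|M(u,y)-M(u',y)|\le K\|u-u'\|$ for all $u,u',y$.

**(A6)** For some $\beta_1>1$, $M(x,y)-M(x,m_\oplus)\ge C_1d(y,m_\oplus)^{\beta_1}$ near $m_\oplus$.

**(A7)** Let $\mathcal H_\delta$ consist of the kernels of the U-statistics $\{\hat R_n(y)-\hat R_n(\tilde r)\}/(2D\delta)$ with $d(y,\tilde r)<\delta$. There are $A,V,\delta_0$ such that, for large $n$ and each $\delta\le\delta_0$, this class satisfies (2) for all $j\le s$ with probability at least $1-1/n$.

**(A8)** For some $\beta_2>1$ and all large $n$, $\tilde R_n(y)-\tilde R_n(\tilde r)\ge C_2d(y,\tilde r)^{\beta_2}$ whenever $d(y,\tilde r)<\delta_0$.

Three conventions should be noted. QYZ state (A7) for the random $d_j$ without specifying an exceptional event, and we allow a small one. We state (A8) in the uniform form that their proof uses. We do not require $\hat r$ to be unique, and our bounds hold for every measurable choice.

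## 3. Theoretical Properties

### 3.1 Maximal Inequality

Put
$$\omega=\frac{s\log(As^V)}{n}.$$

**Theorem 1.** *Let $16\le s\le n$ and $A,V\ge1$. Suppose that (2) holds for $j=s$ with probability at least $1-1/n$. Then, for a universal constant $C$,*
$$E\sup_{h\in\mathcal H}|U_nh-Ph|\le C\big(\sqrt\omega+\omega\log\log s\big).$$

Only one of the $s$ pseudometrics is used. The leading term cannot be improved even when all of them are controlled on every sample.

**Theorem 2.** *Let $256\le s\le n$, $A\ge5$ and $V\ge1$. There are a distribution and a finite class $\mathcal H$ such that (2) holds for every $j\le s$ and every pair of samples, and*
$$E\max_{h\in\mathcal H}|U_nh-Ph|\ge c\min(1,\sqrt\omega),$$
*where $c>0$ is universal.*

**Remark 3.** The worst case is therefore of exact order $\sqrt\omega$ whenever $\omega\le(\log\log s)^{-2}$. For fixed $A\ge5$ and $V\ge1$, condition (2) implies the uniform law of large numbers if $s\log s\log\log s=o(n)$. It does not imply it unless $s\log s=o(n)$. The earlier inequality required $s^2\log s=o(n)$.

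The logarithm has a simple source. The vector $(T_{s,i}h)_{i\le n}$ is always within $s^{-1/2}$ of a constant vector in the normalized $\ell^1$ norm. So (2) begins to distinguish kernels with equal U-statistics only at that scale, where it already permits polynomially many in $s$.

### 3.2 Rate of the Variance Term

**Theorem 4.** *Suppose that (A1), (A2), (A4), (A7) and (A8) hold and that the trees are honest and symmetric. If $s\log s(\log\log s)^2=O(n)$, then*
$$d(\hat r,\tilde r)=O_p\left(\Big(\frac{s\log s}{n}\Big)^{\frac1{2(\beta_2-1)}}\right).$$

In the matching example, neither the space nor the distribution changes with $n$.

**Theorem 5.** *Fix $p,k\ge1$, $0<\alpha\le0.2$, $\beta\ge2$ and $0<\gamma<1$. Let $s=\lfloor n^\gamma\rfloor$ and $x=0$. There are a compact metric space, a law of $(X,Y)$ with $X$ uniform, and an honest, symmetric, $\alpha$-regular, random-split tree with $\pi=1$ such that:*

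*(i) (A1), (A2) and (A4)–(A8) hold with $\beta_1=\beta_2=\beta$. For large $n$, the bound in (A7) holds for all $\delta\le1$ simultaneously, outside an event of probability at most $\exp(-n^c)$ with $c>0$.*

*(ii) The variance term satisfies*
$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ P\left\{d(\hat r,\tilde r)\ge\eta\Big(\frac{s\log s}{n}\Big)^{\frac1{2(\beta-1)}}\right\}=1.$$

By the Borel–Cantelli lemma, the entropy bound in this example holds almost surely for all large $n$. Taking $\beta=2$ shows that quadratic growth and (A7) do not give the Euclidean order $(s/n)^{1/2}$.

### 3.3 Rate of the Bias Term

A rate for the total error also needs a bias bound. Let $\rho_n=E\|X^*-x\|$, which is at most the expected diameter of the leaf.

**Proposition 6.** *(i) Under (A4)–(A6), for honest trees with $\rho_n\to0$, we have $d(\tilde r,m_\oplus)=O(\rho_n^{1/\beta_1})$.*

*(ii) For every $\beta_1>1$, there is a model with $p=1$ satisfying (A1), (A2) and (A4)–(A6) in which the tree of Theorem 5 gives*
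$$\rho_n\asymp s^{-1},\qquad d(\tilde r,m_\oplus)\ge c\,(s\log^2s)^{-1/\beta_1}\quad\text{for large }n.$$

**Remark 7.** Part (ii) contradicts the bias lemma of QYZ as stated. For $p=\pi=1$, $\alpha=0.2$ and $\beta_1=1.05$, that lemma gives $O(s^{-1.38})$, while our example has bias at least $s^{-0.96}$ for large $s$. Their proof passes from a uniform bound on $\tilde R_n-M(x,\cdot)$ to a bound on its increments with an additional factor $\delta$. This step does not follow from (A5).

Under the hypotheses of Theorem 4 and Proposition 6(i), the rate theorem of QYZ is thus replaced by
$$d(\hat r,m_\oplus)=O_p\left(\rho_n^{1/\beta_1}+\Big(\frac{s\log s}{n}\Big)^{\frac1{2(\beta_2-1)}}\right).$$

## 4. Discussion

Under the Heilig–Nolan condition, one factor $s$ in (1) can be removed and the logarithm cannot. Three questions remain.

- We do not know whether the term $\omega\log\log s$ is needed. It matters only when $(\log\log s)^{-2}<\omega<1$.
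- Theorem 5 does not cover $1<\beta_2<2$.
- Theorem 2 imposes (2) on every sample, whereas Theorem 5 excludes an event of very small probability. We do not claim that regular forests need the logarithm if (A7) is imposed on that event too.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They are universal in Lemma 9 and Section A.2. Elsewhere they may depend on the fixed parameters of the model and the tree.

### A.1 Some Preparation

We use three published facts.

**(F1)** (Hoeffding, 1948, 1963.) A U-statistic of order $s$ with kernel in $[-1,1]$ has variance at most $s/n$. It deviates from its mean by more than $\tau$ with probability at most $2\exp(-\lfloor n/s\rfloor\tau^2/2)$. For a symmetric kernel, $\operatorname{Var}E(h\mid Z_1)\le1/s$.

**(F2)** (Bennett, 1962.) If $S$ is a sum of independent centered variables bounded by $1$ in absolute value, then $\log Ee^{\zeta S}\le\operatorname{Var}(S)(e^\zeta-1-\zeta)$ for $\zeta>0$.

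**(F3)** (Montgomery-Smith, 1990.) There is a universal $c_0\in(0,1)$ such that, for independent uniform signs $\sigma_i$ and $0<t\le\|v\|_2/\|v\|_\infty$,
$$P\Big\{\sum_iv_i\sigma_i\ge c_0t\|v\|_2\Big\}\ge c_0e^{-t^2/c_0}.$$
The original statement has $\inf\{\|v'\|_1+t\|v''\|_2:v'+v''=v\}$ in place of $t\|v\|_2$. The two agree in this range because $\|v\|_2^2\le\|v\|_\infty\|v'\|_1+\|v\|_2\|v''\|_2$.

Below, $B_1,\dots,B_n$ are independent Bernoulli($t$) variables, independent of the data. The first lemma is a product-space form of the argument of Ivanisvili, van Handel and Volberg (2020).

**Lemma 8.** *Let $\{F_h\}$ be a finite family of bounded functions of $Z=(Z_1,\dots,Z_n)$. Let $F_h^{(i)}$ be any bounded functions that do not depend on $Z_i$. Then*
$$E\max_h|F_h-EF_h|\le\int_0^1E\max_h\Big|\sum_i(B_i-t)(F_h-F_h^{(i)})(Z)\Big|\,\frac{dt}{t(1-t)}.$$

*Proof.* We may assume that the family is closed under negation. Let $h^*=h^*(Z)$ maximize $F_h(Z)-EF_h$. Form $Z^B$ by replacing $Z_i$ with an independent copy whenever $B_i=1$, and put $\varphi(t)=EF_{h^*}(Z^B)$. The left side equals $\varphi(0)-\varphi(1)$.

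Differentiating the probabilities $t^{|b|}(1-t)^{n-|b|}$ gives
$$t(1-t)\varphi'(t)=\sum_iE\{(B_i-t)F_{h^*}(Z^B)\}.$$
The variable $F^{(i)}_{h^*}(Z^B)$ is independent of $B_i$, so we may subtract it from $F_{h^*}(Z^B)$ in the $i$th term. Now bound the resulting sum by its maximum absolute value over $h$. Since $(Z^B,B)$ has the same law as $(Z,B)$, integration finishes the proof. ∎

**Lemma 9.** *Let $\mathcal V\subset\mathbb R^n$ satisfy $\log(2|\mathcal V|)\le\Lambda$, and suppose that $\|v\|_\infty\le4$ and $\|v\|_2\le\sigma$ on $\mathcal V$. For $\nu\ge2$,*
$$\int_{1/\nu}^{1-1/\nu}E\max_{v\in\mathcal V}\Big|\sum_i(B_i-t)v_i\Big|\frac{dt}{t(1-t)}\le C\big\{\sigma\sqrt\Lambda+\Lambda\log(1+\log\nu)\big\}.$$

*Proof.* By symmetry, consider $t\le1/2$. By (F2) and Jensen's inequality, the expected maximum is at most
$$\frac4\zeta\big\{\Lambda+t\sigma^2(e^\zeta-1-\zeta)\big\}$$
for every $\zeta>0$. Put $t_*=\Lambda/\sigma^2$.

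For $t\ge t_*$, take $\zeta=\sqrt{t_*/t}$. The bound is then at most $8\sigma\sqrt{t\Lambda}$, whose integral against $dt/t$ is at most $C\sigma\sqrt\Lambda$.

For $t<t_*$, take $\zeta=1+u$ with $u=\log(t_*/t)$. The bound is then at most $C\Lambda/(1+u)$. The variable $u$ ranges over a subinterval of $[0,\infty)$ of length at most $\log\nu$, which gives the second term. ∎

The remaining lemmas serve the lower bounds.

**Lemma 10.** *Suppose that each $h\in\mathcal H$ has a number $c(h)\in[-1,1]$ with $n^{-1}\sum_i|T_{j,i}h-c(h)|\le\tau$. Then $N(\varepsilon,d_j,\mathcal H)\le5/\varepsilon$ for $4\tau\le\varepsilon\le1$.*

*Proof.* Divide $[-1,1]$ into $\lceil4/\varepsilon\rceil$ intervals of length at most $\varepsilon/2$. Two kernels whose numbers fall in the same interval are within $\varepsilon/2+2\tau\le\varepsilon$ of each other. ∎

**Lemma 11.** *Let $\mathcal S$ and $\Theta$ be metric spaces of diameter at most $2$. Let $\ell:\mathcal S\times\Theta\to[-1/2,1/2]$ be $2$-Lipschitz in each argument. Then $d(z,\theta)=\sqrt{3/2+\ell(z,\theta)}$ extends the two metrics to a metric on $\mathcal S\sqcup\Theta$.*

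*Proof.* All cross distances lie in $[1,\sqrt2]$. Hence
$$|d(z,\theta)-d(z,\theta')|\le\tfrac12|\ell(z,\theta)-\ell(z,\theta')|\le d(\theta,\theta')\le2\le d(z,\theta)+d(z,\theta').$$
The same argument applies to two points of $\mathcal S$ and one of $\Theta$. ∎

We also need a tree whose leaf at the origin is close to a cube. Balancing of cells is studied by Zhang, Ji and Bradic (2024) and Bettinger, Portier and Saumard (2026). Our tree keeps the directions uniformly random and balances through the cut positions.

**Lemma 12.** *For all $p,k\ge1$ and $0<\alpha\le0.2$, there is a symmetric, $\alpha$-regular, random-split tree with $\pi=1$ that ignores the responses and has the following property. For uniform predictors, the side lengths $\Delta_j$ of the leaf containing $0$ satisfy $E\Delta_j^\kappa\le Cs^{-\kappa/p}$ for some $\kappa\in(0,1]$.*

*Proof.* All $s$ points are prediction points. At a node with $N\ge2k$ points, draw a direction uniformly and put $N_-=\max(k,\lceil\alpha N\rceil)\le N/2$. The lower child receives $N'=N_-$ points in a *hard* cut and $N'=N-N_-$ points in a *soft* cut. The cut is placed at the $(N'+1)$th smallest coordinate. Nodes that do not contain $0$ use hard cuts.

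On the path to $0$, let $\lambda_j$ be the product of the ratios $N'/N$ over the cuts made so far in direction $j$. Put
$$W_j=\log\lambda_j-p^{-1}\sum_i\log\lambda_i.$$
When direction $j$ is drawn, cut hard if $W_j>0$ and soft otherwise.

Each step changes $W_j$ by at most $a_0=\log(1/\alpha)$. Suppose that $N\ge N_0=\max(4k,20)$ and $W_j>0$. Some $W_i$ is then negative, so the expected change of $W_j$ is at most
$$-p^{-2}\log\{(N-N_-)/N_-\}\le-p^{-2}.$$
With $\kappa=1/(2p^2a_0^2)$, such a step multiplies $e^{\kappa W_j}$ by at most $1-\kappa/(2p^2)$ in expectation.

Choose $\kappa'>0$ with $\alpha^{-\kappa'}\{1-\kappa/(2p^2)\}\le1$, and put $\Phi=e^{\kappa W_j}N^{-\kappa'}$. While $N\ge N_0$, the expected increment of $\Phi$ is nonpositive if $W_j>0$ and at most $CN^{-\kappa'}$ otherwise. The counts decrease geometrically, so $\sum N^{-\kappa'}\le C$ along the path. Only a bounded number of cuts follow once $N<N_0$. Therefore $Ee^{\kappa W_j}\le C$ at the leaf. Since $\prod_i\lambda_i\le2k/s$ there, we get $E\lambda_j^\kappa\le Cs^{-\kappa/p}$.

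Given the directions, all counts are deterministic. After each cut, the points of the lower child are conditionally i.i.d. uniform in that child. The side being cut shrinks by a factor with conditional mean
$$\frac{N'+1}{N+1}\le\frac{N'}N\Big(1+\frac1{N'}\Big).$$
Hence $E(\Delta_j\mid\text{directions})\le C\lambda_j$, and Jensen's inequality completes the proof. ∎

### A.2 Proofs of Results in Section 3.1

**Proof of Theorem 1.** Put $L=\log(As^V)>1$ and $\nu=n/L$, so that $\omega=s/\nu$. The claim is trivial for $\omega\ge1/2$. We therefore assume $\nu>2s$, which implies $n>2s$.

*Step 1: jackknife differences.* Let $v_i(h)=T_{s,i}h-U_nh$, and let $U^{(i)}h$ be the U-statistic computed without $Z_i$. From $U_nh=(s/n)T_{s,i}h+(1-s/n)U^{(i)}h$ we get
$$U_nh-U^{(i)}h=\frac{s}{n-s}\,v_i(h).$$
Apply Lemma 8 to finite subclasses and pass to the limit:
$$E\sup_h|U_nh-Ph|\le\frac{2s}n\,EI,\qquad I=\int_0^1E_B\sup_h\Big|\sum_i(B_i-t)v_i(h)\Big|\frac{dt}{t(1-t)}.\tag{4}$$

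For every sample,
$$\|v(h)\|_\infty\le2,\qquad\|v(h)-v(h')\|_1\le2n\,d_s(h,h'),\qquad\|v(h)\|_2^2\le n/s.\tag{5}$$
The first two bounds hold because $U_nh$ is the average of the $T_{s,i}h$. For the third, let $S$ be a uniform $s$-subset of $\{1,\dots,n\}$ and put $G=\sum_{i\in S}v_i(h)$. Since $\sum_iv_i(h)=0$,
$$E_S\{h(Z_S)G\}=\frac sn\|v(h)\|_2^2,\qquad E_SG^2=\frac{s(n-s)}{n(n-1)}\|v(h)\|_2^2\le\frac sn\|v(h)\|_2^2.$$
The Cauchy–Schwarz inequality gives the third bound.

As $E|B_i-t|=2t(1-t)$, the integrand of $I$ is at most $4n$. The event on which (2) fails thus contributes at most $4$ to $EI$. The ranges $t<1/\nu$ and $t>1-1/\nu$ together contribute at most $8L$.

*Step 2: chaining.* Fix a sample satisfying (2). Let $\varepsilon_r=s^{-2^r}$, and let $R$ be the first index with $\varepsilon_R\le\nu^{-2}$. Then $2^R\le4\log\nu/\log s$. Let $\pi_rh$ be a nearest point to $h$ in a minimal $\varepsilon_r$-net, and write
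$$v(h)=v(\pi_0h)+\sum_{r=1}^R\{v(\pi_rh)-v(\pi_{r-1}h)\}+\{v(h)-v(\pi_Rh)\}.$$
The last vector has $\ell^1$ norm at most $2n/\nu^2=2L/\nu$. Its contribution to the remaining integral is at most $4L\log\nu/\nu\le4L$.

The vectors at level $r$ form a set $\mathcal V_r$ with $\log(2|\mathcal V_r|)\le C2^rL$, and their entries are bounded by $4$. By (5), their squared Euclidean norms are at most $n/s$ for $r=0$ and at most $16n\varepsilon_{r-1}$ for $r\ge1$. Also,
$$\sum_{r\ge1}\sqrt{2^r\varepsilon_{r-1}}\le Cs^{-1/2}.$$
Summing Lemma 9 over the levels and using (4), we obtain
$$E\sup_h|U_nh-Ph|\le C\Big\{\sqrt\omega+\omega\,\frac{\log\nu}{\log s}\log(1+\log\nu)\Big\}.$$
If $\nu\le s^2$, the second term is at most $C\omega\log\log s$. If $\nu>s^2$, then $\sqrt\omega\le\nu^{-1/4}$, so the second term is at most $C\sqrt\omega$. ∎

**Proof of Theorem 2.** Let $J=\lfloor A(\sqrt s/4)^V\rfloor$. Since $\sqrt s/4\ge s^{1/4}$, we have $\log J\ge\frac18\log(As^V)$. Let $Z_i$ be uniform on $\{-1,1\}^J$. With $\chi(u)=\max\{-1,\min(1,u/4)\}$, define
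$$h_l(z_1,\dots,z_s)=\chi\Big(s^{-1/2}\sum_{i=1}^sz_{i,l}\Big),\qquad l\le J.$$
Each $h_l$ has mean zero.

*Entropy.* Changing one argument changes $h_l$ by at most $1/(2\sqrt s)$. Transposing the indices $i$ and $i'$ maps the tuples defining $T_{j,i}$ onto those defining $T_{j,i'}$, and alters at most two arguments. Hence $|T_{j,i}h_l-T_{j,i'}h_l|\le s^{-1/2}$ for every $j$ and every pair of samples. Lemma 10 gives (2) for $\varepsilon\ge4/\sqrt s$. For smaller $\varepsilon$, we have $J\le A\varepsilon^{-V}$.

*Size of the process.* We can write $U_nh_l=G(S_l)$, where $S_l=\sum_{i\le n}Z_{i,l}$ and $G$ is odd and nondecreasing. Consider flipping one sign from $-1$ to $1$ while the total stays in $[-n/\sqrt s,n/\sqrt s]$. This increases $G$ by
$$\frac sn\,E\{\chi(W+s^{-1/2})-\chi(W-s^{-1/2})\},$$
where $\sqrt s\,W$ is the sum of $s-1$ of the other signs, drawn without replacement. Here $|EW|\le1$ and $\operatorname{Var}W\le1$, so $P(|W|\le3)\ge3/4$. The increase is therefore at least $3\sqrt s/(8n)$. Summing the increments from $-S$ to $S$ and using monotonicity gives
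$$G(S)\ge c\min(1,\sqrt s\,S/n)\qquad\text{for }S\ge0.$$

Apply (F3) with $t^2=\min(c_0\log J,n)$. Each of the independent sums $S_l$ is at least $c_0t\sqrt n$ with probability at least $c_0/J$. So at least one of them is, with probability at least $1-e^{-c_0}$. On that event, $\max_lU_nh_l\ge c\min(1,\sqrt\omega)$. ∎

### A.3 Proofs of Results in Section 3.2

**Proof of Theorem 4.** We first prove consistency. Let $\hat\mu=\sum_i\bar\alpha_i\delta_{Y_i}$ and $\tilde\mu=E\hat\mu$. Cover $\Omega$ by countably many open balls of radius $\varepsilon$, and let $O_q$ be the union of the first $q$ balls. By (A2) and Dini's theorem, $F_{Y\mid X}(u,O_q)\to1$ uniformly in $u$. By (3), we can fix $q$ with $\tilde\mu(O_q^c)\le\varepsilon$ for all $n$.

Partition $O_q$ into $q$ Borel sets, each contained in one ball. The $\hat\mu$-mass of each set has variance at most $s/n$ by (F1). Each function $d^2(\cdot,y)$ is $2D$-Lipschitz and bounded by $D^2$, so
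$$E\sup_y|\hat R_n(y)-\tilde R_n(y)|\le4D\varepsilon+2D^2\varepsilon+D^2q\sqrt{s/n}.$$
As $\varepsilon$ is arbitrary, (A4) gives $d(\hat r,\tilde r)=o_p(1)$.

Now put $a_n=(s\log s/n)^{1/2}$ and $V_n=\hat R_n-\tilde R_n$. Theorem 1, (A7) and the condition on $s$ give
$$E\sup_{d(y,\tilde r)<\delta}|V_n(y)-V_n(\tilde r)|\le C\delta a_n,\qquad\delta\le\delta_0.\tag{6}$$
If $\delta/2\le d(\hat r,\tilde r)<\delta$, then (A8) forces this supremum to be at least $C_2(\delta/2)^{\beta_2}$. By Markov's inequality, that event has probability at most $Ca_n\delta^{1-\beta_2}$.

Sum this bound over $\delta=2^la_n^{1/(\beta_2-1)}\le\delta_0$ with $l>l_0$. The total is at most $C2^{-l_0(\beta_2-1)}$. Consistency handles distances of at least $\delta_0/2$. Letting $l_0$ grow proves the theorem. ∎

**Proof of Theorem 5.** We use the tree of Lemma 12. It is honest because it ignores the responses. Write $a_n=(s_n\log s_n/n)^{1/2}$.

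*Step 1: the weights.* By Lemma 12, there is $C'$ such that the leaf lies in $Q=[0,C's^{-1/p}]^p$ with probability at least $3/4$. By (F1), $\sum_{X_i\in Q}\bar\alpha_i\ge1/2$ with probability tending to one. Also with probability tending to one, $Q$ contains at most $Cn/s$ observations. On these events,
$$\|\bar\alpha\|_2^2\ge cs/n,\qquad\|\bar\alpha\|_2/\|\bar\alpha\|_\infty\ge c\sqrt{n/s}.$$

Let $\sigma_{i,l}$, for $i\le n$ and $l\le s$, be independent uniform signs, independent of the predictors. Apply (F3) conditionally with $t^2=(c_0/2)\log s$. Each of the $s$ conditionally independent sums $\sum_i\bar\alpha_i\sigma_{i,l}$ reaches $c_0t\|\bar\alpha\|_2$ with probability at least $c_0s^{-1/2}$. Hence, for a constant $c_*>0$ that depends only on the tree,
$$P\Big\{\max_{l\le s}\sum_i\bar\alpha_i\sigma_{i,l}\ge2c_*a_n\Big\}\to1.\tag{7}$$

Let $b_n$ be the mean of the first coordinate of $X^*$, and put $\delta_n=(c_*a_n)^{1/(\beta-1)}$. Neither depends on the law of the responses. Comparison with the minimum of $s$ uniform variables gives $b_n\ge1/(s+1)$, and Lemma 12 gives $b_n\le Cs^{-\kappa/p}$. Thus we can fix $m_0$ such that, for $m\ge m_0$,
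$$m^{-C}\le b_m\le m^{-c},\qquad m^{-C}\le\delta_m\le m^{-c}\le1/2.\tag{8}$$

*Step 2: the model.* For every $m\ge m_0$, attach $s_m$ edges of length $\delta_m$ to the segment $[0,1]$ at the point $b_m$. Call their tips $\theta_{m,l}$. Let $\Theta$ consist of the segment and the tips, with the tree metric. It is compact. By (8), it has $\varepsilon$-nets of size at most $C\varepsilon^{-C}$.

Let $\mathcal S$ consist of the triples $z=(w,e,\sigma)$, where $w,e\in\{0,1\}$ and $\sigma=(\sigma_{m,l})$ assigns a sign to each tip. Two triples with different $(w,e)$ are at distance $2$. Otherwise their distance is the largest $\delta_m$ among the tips at which their signs differ. This is a compact ultrametric space. Define
$$8\ell(z,\theta)=(\theta-w)^2\quad(\theta\in[0,1]),\qquad8\ell(z,\theta_{m,l})=(b_m-w)^2+\delta_m^\beta-\delta_m\sigma_{m,l}.$$
This function is bounded by $1/2$ and is $1/4$-Lipschitz in each argument. By Lemma 11, $\Omega=\mathcal S\sqcup\Theta$ is a compact metric space with $D=2$.

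Let $Y=(w,e,\sigma)$, where $w$ is Bernoulli($X^{(1)}$) given $X$. The coin $e$ and all the signs are fair, mutually independent, and independent of $(X,w)$.

The conditional densities of $X$ are $2u^{(1)}$ and $2(1-u^{(1)})$, and $F_{Y\mid X}(u,\cdot)$ is affine in $u$. So (A1), (A2) and (A5) hold. By (3),
$$8\{\tilde R_n(\theta)-\tilde R_n(b_n)\}=(\theta-b_n)^2,\qquad8\{\tilde R_n(\theta_{m,l})-\tilde R_n(b_n)\}=(b_m-b_n)^2+\delta_m^\beta.$$
As $\beta\ge2$, it follows that $\tilde R_n(y)-\tilde R_n(b_n)\ge2^{-\beta-2}d(y,b_n)^\beta$ on $\Theta$. On $\mathcal S$, the coin $e$ gives $\tilde R_n\ge2$, whereas $\tilde R_n(b_n)\le3/2+1/32$. The same statements hold for $M(0,\cdot)$ with $0$ in place of $b_n$. Therefore $\tilde r=b_n$ and $m_\oplus=0$, and (A4), (A6) and (A8) hold.

*Step 3: the entropy condition.* For $\delta\le1$, the open ball of radius $\delta$ around $b_n$ lies in $\Theta$. For $y\in\Theta\setminus\{b_n\}$, put
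$$\psi_y=\{\ell(\cdot,y)-\ell(\cdot,b_n)\}/d(y,b_n).$$
Every kernel in $\mathcal G_n=\bigcup_{\delta\le1}\mathcal H_\delta$ is the weighted average, over the subsample, of $u\psi_y(Y_i)$ for some $y$ and some $u\in[0,1]$.

If $y$ is on the segment, then $\psi_y$ is a bounded function of $w$ alone. Every tip $y=\theta_{m,l}$ satisfies $d(y,b_n)\ge n^{-C}$. Indeed, if $b_m\le b_n/2$, the distance is at least $b_n/2$. Otherwise (8) forces $m\le n^C$, and the distance is at least $\delta_m\ge n^{-C}$. So $y\mapsto\psi_y$ is $n^C$-Lipschitz on the tips. Consequently,
$$\mathcal G_n\text{ has an }\varepsilon\text{-net of size at most }(n/\varepsilon)^C\text{ in the supremum norm.}\tag{9}$$

Let $\tau=n^{-c'}$ with $c'=\min\{\gamma/2,(1-\gamma)/3\}$, and fix a $\tau$-net as in (9). For $h$ in this net, let $g_h(z)=E(h\mid Z_1=z)$. Given $Z_i^0$, the variable $T_{j,i}h$ is a U-statistic of order $s-1$ in the other pairs $(Z^0_{i'},Z^1_{i'})$, with mean $g_h(Z_i^0)$. Moreover $E|g_h-Ph|\le s^{-1/2}\le2\tau$.

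By (F1) and a union bound, the following hold for all $i$, all $j$ and all $h$ in the net, outside an event of probability at most $\exp(-n^c)$:
$$|T_{j,i}h-g_h(Z_i^0)|\le\tau,\qquad\frac1n\sum_i|g_h(Z_i^0)-Ph|\le3\tau.$$
All of $\mathcal G_n$ then satisfies the hypothesis of Lemma 10 with $5\tau$ in place of $\tau$. Hence $N(\varepsilon,d_j,\mathcal H_\delta)\le5/\varepsilon$ for $\varepsilon\ge20\tau$.

For $\varepsilon<20\tau$ we have $n\le(20/\varepsilon)^{1/c'}$. So (9) gives
$$N(\varepsilon,d_j,\mathcal H_\delta)\le(2n/\varepsilon)^C\le A\varepsilon^{-V},$$
with $A$ and $V$ independent of $n$, $j$ and $\delta$. This proves (i).

*Step 4: the lower bound.* Apply (7) to the signs that the responses assign to the tips of level $n$. Since $c_*a_n=\delta_n^{\beta-1}$, with probability tending to one some $l$ satisfies
$$\hat R_n(\theta_{n,l})-\hat R_n(b_n)\le-\delta_n^\beta/8.$$
The minimizer $\hat r$ does at least as well, while $\tilde R_n(\hat r)\ge\tilde R_n(b_n)$. Hence $|V_n(\hat r)-V_n(b_n)|\ge\delta_n^\beta/8$ on this event. By (6) and Markov's inequality,
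$$P\{d(\hat r,\tilde r)<\eta\delta_n\}\le o(1)+\frac{C\eta\delta_na_n}{\delta_n^\beta}\le o(1)+C\eta.$$
This proves (ii). ∎

### A.4 Proofs of Results in Section 3.3

**Proof of Proposition 6.** (i) By (3) and (A5), $\sup_y|\tilde R_n(y)-M(x,y)|\le K\rho_n$. Hence $M(x,\tilde r)-M(x,m_\oplus)\le2K\rho_n$. Assumption (A4) gives $\tilde r\to m_\oplus$, and (A6) gives the rate.

(ii) Write $\beta=\beta_1$. Take $X$ uniform on $[0,1]$, $x=0$ and $\Theta=[0,1]$. Let $\mathcal S$ be the countable set of tuples $z=(i,l,w,e)$ with $i\ge1$, $1\le l\le2^i$ and $w,e\in\{0,1\}$, with all mutual distances equal to $2$. Apply Lemma 11 with
$$2\beta\,\ell(z,\theta)=\theta^\beta-w\min(\theta,2^{-i}).$$

Generate $Y$ as follows. Independently of $X$, draw $i$ with probability $q_i\propto i^{-2}$, then $l$ uniformly, and a fair coin $e$. Then draw $w$ as Bernoulli with parameter $\min(1,2^iX)/2$.

The conditional densities of $X$ are continuous and at most $2$, and dominated convergence gives the rest of (A2). For $\theta\in\Theta$, the function $M(\cdot,\theta)$ has Lipschitz constant at most $\sum_iq_i2^i2^{-i}=1$. For $z\in\mathcal S$, we have $M(u,z)=4\{1-P(Y=z\mid X=u)\}$. This is uniformly Lipschitz because $l$ contributes a factor $2^{-i}$ to the probability. So (A5) holds.

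Next, $M(u,z)\ge2$ on $\mathcal S$, and $M(0,\theta)=3/2+\theta^\beta/(2\beta)$. Thus $m_\oplus=0$ and (A6) holds. The leaf at $0$ consists of at most $2k-1$ of the smallest predictors, so $\rho_n\asymp1/s$. The function $\tilde R_n$ equals $3/2$ at $0$, is strictly convex on $\Theta$, and converges uniformly to $M(0,\cdot)$. This gives (A4), with $\tilde r\in\Theta$.

With probability at least $1/2$, all $s$ predictors of a subsample exceed $1/(2s)$. Hence $E\min(1,2^iX^*)\ge2^i/(4s)$ when $2^i\le2s$. For such $i$ and all $\theta<2^{-i}$, the right derivative of $2\beta\tilde R_n$ at $\theta$ is at most
$$2^i\{\beta2^{-i\beta}-q_i/(8s)\}.$$
For large $s$, this is negative for some $i$ with $2^{-i}\asymp(s\log^2s)^{-1/\beta}$. That $i$ satisfies $2^i\le2s$ because $\beta>1$. Therefore $\tilde r\ge2^{-i}$, which proves (ii). ∎
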